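# INVARIANT ATTENTION: GLOBAL CLUSTERING AT RATES SET BY SYMMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Invariant Attention replaces each image by a weighted mean of optimally transformed images. Its existing clustering guarantee is a linear contraction, valid when the data diameter is small relative to both the kernel width and the reach of all convex combinations of the data. We prove that every run converges to a single orbit, without either condition. For twice differentiable images under rigid motions, convergence is cubic if the limit has no symmetry. If the limit has $m$-fold symmetry, convergence is exponential with asymptotic factor at most $1-c/m^2$, where $c$ is an absolute constant. Both orders are optimal. For compact groups in finite dimension, every run converges exponentially. We also prove cubic contraction from the first step for data whose diameter is small relative to the kernel width and the reach of the inputs alone.

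## 1 INTRODUCTION

Self-attention repeatedly averages similar features, which tends to gather them into clusters. For images, this works only if differences in pose are removed before averaging. The paper *Invariant Attention: Provable Clustering Under Transformations*, cited below as [IA], achieves this by optimizing over transformations in both the weights and the mean.

The main theorem of [IA] concerns planar rigid motions. Let $R$ be the largest distance between the orbits of the current images, and let $\beta$ be the kernel parameter. If $R<c\rho_{\min}$ and $\beta R^2<c'$, one step contracts all distances by a factor $1-\varepsilon$. Here $\rho_{\min}$ is a lower bound on the reach of the orbits of all convex combinations of the data. Relating it to the geometry of the inputs is left open there.

We ask what happens without these conditions, when the means may be nonunique and the features may approach a singular point of the orbit space. The iteration still clusters, and the symmetry of its limit controls the speed. In the small-diameter regime, we replace $\rho_{\min}$ by the smallest reach of the $n$ input orbits, and the factor $1-\varepsilon$ by $16\beta R^2$.

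Section 2 sets up the iteration. Sections 3 and 4 state the results on means and on clustering. Section 5 gives examples showing optimality, and Section 6 discusses earlier work and limitations. The proofs are in the Appendix.

## 2 FORMULATION: INVARIANT ATTENTION ON ORBITS

### 2.1 TRANSFORMATIONS AND REACH

A group $G$ acts by linear isometries on a real Hilbert space $H$. We write $S_x=Gx$ for the orbit, $K_x$ for the stabilizer, and $d(x,y)=\inf_g\|x-gy\|$. Unless stated otherwise, we work in one of two settings.

- **Images:** $G=\mathrm{SE}(2)$ acts on $L^2(\mathbb R^2)$, with any finite number of channels. This is the setting of [IA].
- **Finite dimension:** $G$ is a closed subgroup of $\mathrm O(D)$, acting on $\mathbb R^D$.

Call $x$ *of class $C^k$* if $g\mapsto gx$ is $C^k$. This is automatic in finite dimension, and it holds for compactly supported $C^k$ images. The Lie algebra $\mathfrak g$ acts by skew-adjoint operators. The norm $\|x\|_{C^k}$ is the sum of $\|\xi_1\cdots\xi_lx\|$ over words of length $l\le k$ in a fixed basis of $\mathfrak g$.

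Let $T_x=\mathfrak gx$. Following Federer's characterization (1959, Theorem 4.18), the *reach* $\rho(x)$ is the largest $\rho$ such that
$$\operatorname{dist}(y-x,T_x)\le\frac{\|y-x\|^2}{2\rho}\qquad\text{for all }y\in S_x.\tag{2.1}$$

For images, $gx$ tends weakly to zero as $g\to\infty$. Hence
$$\{g:\|gx-z\|\le r\}\text{ is compact whenever }r^2<\|x\|^2+\|z\|^2.\tag{2.2}$$
If $x\ne0$, then $K_x$ is therefore a compact group of rotations about one point. We denote its order by $m(x)\le\infty$. Letting $g\to\infty$ in (2.1) and using $x\perp T_x$ also gives $\rho(x)\le\|x\|/\sqrt2$.

### 2.2 THE ITERATION

Given a probability vector $w$, an *invariant mean* of $v_1,\dots,v_n$ is the $\mu$-component of a solution of
$$\min_{\mu,g_1,\dots,g_n}\ \sum_iw_i\|g_iv_i-\mu\|^2.\tag{2.3}$$
It satisfies $\mu=\sum_iw_ig_iv_i$. Put $R=\max_{i,j}d(v_i,v_j)$. The minimum is at most $R^2$, so $\mu$ is within $R$ of some orbit. Thus
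$$d(\mu,v_i)\le2R\quad\text{for all }i.\tag{2.4}$$

Fix $\beta\ge0$. A *run* is a sequence of tuples $(v_1^t,\dots,v_n^t)$ in which $v_j^{t+1}$ is any invariant mean of the time-$t$ tuple with weights
$$W_{ij}^t=\frac{\exp(-\beta(d_{ij}^t)^2)}{\sum_l\exp(-\beta(d_{lj}^t)^2)},\qquad d_{ij}^t=d(v_i^t,v_j^t).$$
Ties may be broken arbitrarily. We set $R_t=\max_{i,j}d_{ij}^t$ and $\rho_t=\min_i\rho(v_i^t)$.

Runs always exist for compact groups. They also exist for compactly supported images, since in (2.3) each connected family of overlapping supports can be moved into a fixed bounded region, disjointly from the others.

## 3 UNIQUENESS AND REACH OF THE INVARIANT MEAN

Our first result assumes nothing about convex combinations.

**Theorem 3.1 (Uniqueness and stability).** *Let $v_1,\dots,v_n$ be of class $C^2$, with $\rho(v_i)\ge\rho>0$ and $R\le\rho/25$. For every $w$, an invariant mean $\mu_w$ exists and is unique up to transformation. Moreover,*
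$$d(\mu_w,\mu_{w'})\le8R\,\|w-w'\|_1.$$

To iterate this theorem, we must control the reach of the mean. We do so through a comparable quantity that behaves well under averaging.

**Linearization Radius.** For $\xi\in\mathfrak{se}(2)$, let $\theta(\xi)$ be its angular velocity. For a nonzero $C^2$ image $x$, let $\tau(x)$ be the largest $\tau$ such that
$$|\theta(\xi)|\le\frac{\pi}{m(x)},\quad\|e^\xi x-x\|<2\tau\quad\Longrightarrow\quad\|e^\xi x-x-\xi x\|\le\frac{\|e^\xi x-x\|^2}{2\tau}.\tag{3.1}$$
Like the reach, $\tau$ is constant on orbits.

**Theorem 3.2 (Reach of the mean).** *In the image setting:*

1. *Every nonzero $C^2$ image satisfies $\rho(x)/5\le\tau(x)\le\rho(x)$.*
2. *If $\tau(v_i)\ge\tau>0$ for all $i$ and $R\le\tau/25$, then every invariant mean satisfies $\tau(\mu)\ge\tau-4R$.*

Both theorems are proved in Appendix A.

## 4 INVARIANT ATTENTION CLUSTERS GLOBALLY

We begin with the small-diameter regime.

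**Theorem 4.1 (Cubic contraction).** *Let the inputs be of class $C^2$.*

1. *If $\rho_t>0$ and $R_t\le\rho_t/25$, then the next orbits are unique and*
$$d_{jk}^{t+1}\le16\beta R_t^2\,d_{jk}^t\quad\text{for all }j,k.\tag{4.1}$$
2. *For nonzero images, suppose that $0<R_0\le\rho_0/125$ and $\beta R_0^2\le1/32$. Then the run exists, is unique up to transformations, and satisfies (4.1) at every step. Moreover, $\rho_t\ge\rho_0/8$ and*
$$4\sqrt\beta\,R_t\le\big(4\sqrt\beta\,R_0\big)^{3^t}.$$
*The common limit orbit is within $4R_0$ of every input.*

The inputs and their iterates are themselves convex combinations of transformed inputs. So $\rho_{\min}\le\rho_t$, with $\rho_{\min}$ as described in Section 3 of [IA]. Theorems 3.1 and 4.1 therefore contain the two theorems of that paper.

Our main theorem has no hypothesis on the diameter, the bandwidth or the reach.

**Theorem 4.2 (Global clustering).** *Consider any run, and let $M=\max_i\|v_i^0\|$.*

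**(a)** *For any group of linear isometries of any Hilbert space, there is $p\in H$ with $d(v_j^t,p)\to0$ for all $j$. Moreover,*
$$\sum_{t\ge1}R_t^2\le4M^2e^{8\beta M^2},\qquad R_t=o(t^{-1/2}).$$

**(b)** *If the inputs are $C^2$ and $K_p$ is trivial, then for all large $t$ the next orbits are unique and (4.1) holds. In particular, $R_{t+1}\le16\beta R_t^3$.*

**(c)** *If the inputs are $C^2$ and $K_p$ has finite order $m$, then*
$$\limsup_{t\to\infty}R_t^{1/t}\le\exp\Big(-\frac1{1200\,m^2}\Big).$$

**(d)** *In finite dimension there are $c,C>0$ and $q<1$, depending only on $G\subset\mathrm O(D)$, such that*
$$\beta R_t^2\le c\quad\Longrightarrow\quad R_{t+s}\le Cq^sR_t\quad\text{for all }s\ge0.$$
*By (a), every run eventually satisfies $\beta R_t^2\le c$.*

None of the displayed constants depends on $n$. By (2.4), $d(v_j^t,p)\le2\sum_{s\ge t}R_s$, so the rates in (b)–(d) also control the distance to the limit. Theorem 4.1 is proved in Appendix A, and Theorem 4.2 in Appendices B–D.

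## 5 EXAMPLES

The following runs have $n=2$ and exist for every $\beta>0$. They are verified in Appendix E. Examples 2–4 use particular choices among tied means.

**Example 1: The cubic order is optimal.** Any two orbits whose distance is attained have a run with $R_{t+1}=R_t\tanh(\beta R_t^2/2)$.

**Example 2: The order $m^{-2}$ is optimal.** For each $m\ge2$, there is a run of smooth, compactly supported images with $|K_p|=m$ and $R_{t+1}/R_t\to\cos(\pi/2m)$.

**Example 3: Part (c) fails for infinite stabilizers.** There is a run of smooth, compactly supported images with $p=0$ and $R_t\asymp t^{-3/4}$.

**Example 4: The exponent in (a) is optimal.** There is a compact group acting on $\ell^2$ which, for each $\varepsilon>0$, has a run with $R_t\ge c_\varepsilon t^{-1/2-\varepsilon}$.

Examples 2 and 3 also show that the uniform factor $1-\varepsilon$ of [IA] fails if the reach hypothesis is simply deleted.

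## 6 DISCUSSION AND RELATED WORK

The iteration and the use of reach to analyze it are due to [IA]. For the trivial group, the iteration is Gaussian blurring mean shift, whose convergence goes back to Cheng (1995). Cubic rates in that setting are due to Carreira-Perpiñán (2006) and Yamasaki & Tanaka (2024).

On manifolds, Afsari (2011) proves uniqueness of means and Tron et al. (2013) prove local consensus, under curvature and injectivity bounds. Nguyen & Uribe (2027) prove linear contraction of exact Fréchet-mean consensus on a convex domain with bounded curvature and diameter below the injectivity radius. They allow general connected networks, but their hypotheses exclude the singular points treated in Theorem 4.2(c,d). For finite groups, Mixon et al. (2026) study generic uniqueness and computation of a single orbit mean.

The closest global results concern consensus in Wasserstein space (Bishop & Doucet, 2014; Cisneros-Velarde & Bullo, 2020; Jung & Jung, 2025). The qualitative part of Theorem 4.2(a) is their counterpart for orbits, and it rests on the classical variance identity. Our main contributions are the rates without geometric hypotheses, their optimality, and the propagation of reach. The projection estimates we use are Federer's (1959), and Lemma C.1 is a metric form of the slice construction (Palais, 1961). Examples 2–4 are modeled on twisted states of coupled oscillators (Wiley et al., 2006).

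**Limitations and Future Work.** For images with a nonzero radially symmetric limit, we obtain only the rate in (a), unless Theorem 4.1 applies. The time at which (b) or (c) takes effect depends on the data. The constants 25, 125 and 1200 are not optimized. As in [IA], the means are global minimizers. Finally, (a) shows that Gaussian weights eventually merge distinct classes, so separating classes requires a stopping rule or a different kernel.

## APPENDIX

## A PROOFS FOR DATA OF SMALL DIAMETER

Let $S$ be a $C^2$ orbit of reach at least $\rho\in(0,\infty)$. We record three consequences of (2.1).

First, for $x,y\in S$ and $e\perp T_x$,
$$\|x+e-y\|^2\ge\|e\|^2+(1-\|e\|/\rho)\|y-x\|^2.\tag{A.1}$$
Closed balls of radius less than $\rho$ meet $S$ in compact sets; for images this follows from (2.2). So every $z$ with $\operatorname{dist}(z,S)<\rho$ has a unique nearest point $\pi z\in S$, and $\pi$ is equivariant.

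Second, let $z,z'$ be within $r<\rho$ of $S$, and put $\delta=\pi z'-\pi z$. Applying (2.1) at both projections gives
$$\langle z'-z,\delta\rangle\ge(1-r/\rho)\|\delta\|^2.\tag{A.2}$$

Third, a $C^2$ curve $\gamma$ in $S$ has normal acceleration at most $\|\gamma'\|^2/\rho$. The induced metric on $S$ is homogeneous, hence smooth and complete. Its unit-speed geodesics thus exist for all time and satisfy $\|\gamma''\|\le1/\rho$.

### A.1 Proof of Theorem 3.1

We may take $\rho$ finite and scale it to $1$, so $R\le0.04$. Let $\pi_i$ be the projection onto $S_i=S_{v_i}$.

By the argument for (2.4), we may restrict (2.3) to $g_1v_1=v_1$, $\|g_iv_i-v_1\|\le4R$ and $\mu=\sum_iw_ig_iv_i$. These tuples of points form a compact set, so a mean exists. Every mean satisfies $\mu=\sum_iw_i\pi_i\mu$.

Let $\mu,\nu$ be means for $w,w'$. Fix an index $l$, and transform $\nu$ so that $\pi_l\nu=\pi_l\mu=:x$. Then $u=\nu-\mu$ is orthogonal to $T_x$, and $\|u\|\le4R$. Assume $u\neq0$ and put $e=u/\|u\|$.

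We bound the component of $e$ tangent to $S_i$ at $\pi_i\mu$. By (A.1), the points $x\pm e$ are at distance $1$ from $S_l$, hence at least $1-R$ from $S_i$. Expanding the squares gives
$$|\langle e,y-x\rangle|\le R+\tfrac12\|y-x\|^2\qquad(y\in S_i).$$
Let $\gamma$ be a unit-speed geodesic of $S_i$ starting at $\pi_i\mu$, and let $h(s)=\langle e,\gamma(s)-x\rangle$. Since $\|\gamma(\pm0.2)-x\|\le0.2+4R\le0.36$, we have $|h(\pm0.2)|\le0.1048$. Since $|h''|\le1$,
$$|h'(0)|\le\frac{0.2096+0.04}{0.4}<0.63.$$

Put $\delta_i=\pi_i\nu-\pi_i\mu$, and split it into tangent and normal parts at $\pi_i\mu$. Then (A.2) and (2.1) give
$$0.92\|\delta_i\|^2\le\langle u,\delta_i\rangle\le0.63\|u\|\|\delta_i\|+0.08\|\delta_i\|^2.$$
Hence $\|\delta_i\|\le\frac34\|u\|$. Finally,
$$u=\sum_iw_i\delta_i+\sum_i(w_i'-w_i)(\pi_i\nu-\nu),$$
so $\|u\|/4\le2R\|w-w'\|_1$.

Taking $w=w'$ proves uniqueness in a stronger form: *two means with the same projection onto some $S_l$ are equal.* ∎

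### A.2 Proof of Theorem 3.2(1)

Write $m=m(x)$ and $\rho=\rho(x)$. For fixed $\theta$ with $|\theta|<2\pi$, the exponential maps $\{\xi:\theta(\xi)=\theta\}$ bijectively onto the motions with rotation angle $\theta$. It is also a local diffeomorphism at these $\xi$.

Every point of $S_x$ is therefore $e^\xi x$ with $|\theta(\xi)|\le\pi/m$. Since (2.1) is trivial for chords longer than twice the radius, (3.1) implies $\tau(x)\le\rho$. For the other inequality, assume $\rho>0$.

**Step 1: A second-derivative bound.** We claim that
$$\|\xi^2x\|\le2\|\xi x\|^2/\rho\tag{A.3}$$
for all $\xi$ if $m<\infty$, and for all translations $\xi$ if $m=\infty$.

The normal part of $\xi^2x$ has norm at most $\|\xi x\|^2/\rho$. By skew-adjointness, its tangent part is determined by
$$\langle\xi^2x,\eta x\rangle=-\langle\xi x,[\xi,\eta]x\rangle.\tag{A.4}$$

No nonzero translation generator annihilates $x$. Choose generators $P_1,P_2$ of translations in orthonormal directions with $P_1x\perp P_2x$ and $a:=\|P_1x\|\ge b:=\|P_2x\|>0$. Let $L$ be the unique generator with $\theta(L)=1$ and $Lx\perp P_1x,P_2x$. Put $\ell=\|Lx\|$. After a sign change, $[L,P_1]=P_2$ and $[L,P_2]=-P_1$.

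By uniqueness, $L$ commutes with $K_x$, so $K_x\subset e^{\mathbb RL}$. If $m=\infty$, then $Lx=0$, the tangent part vanishes for translations, and (A.3) follows.

Suppose $m<\infty$, so that $\ell>0$. By (A.4), both $L^2x$ and $P_1^2x$ are normal. The curve $e^{sL}x$ has period $2\pi/m$, so Wirtinger's inequality gives $m\ell\le\|L^2x\|\le\ell^2/\rho$. Thus
$$\ell\ge m\rho.\tag{A.5}$$
The commutation relations give
$$\langle L^2x,P_1^2x\rangle=\langle P_1Lx,\,LP_1x+P_2x\rangle=\|LP_1x\|^2-b^2,$$
$$\langle LP_1x,P_2x\rangle=b^2-\langle Lx,P_1P_2x\rangle=a^2+\langle Lx,P_1P_2x\rangle.$$
These identities hold for smooth vectors and extend to $C^2$ vectors by mollification on $G$. Averaging the last two expressions gives $\|LP_1x\|\ge(a^2+b^2)/(2b)$. Therefore
$$\frac{(a^2-b^2)^2}{4b^2}\le\frac{(a^2+b^2)^2}{4b^2}-b^2\le\langle L^2x,P_1^2x\rangle\le\frac{\ell^2a^2}{\rho^2}.$$
It follows that $a/b\le1+2\ell/\rho\le3\ell/\rho$.

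Let $X_0,X_1,X_2$ be the coordinates of $\xi x$ in the orthonormal basis $Lx/\ell,\ P_1x/a,\ P_2x/b$. By (A.4), the tangent coordinates of $\xi^2x$ are, up to sign,
$$\frac{a^2-b^2}{ab\ell}X_1X_2,\qquad\frac b{a\ell}X_0X_2,\qquad\frac a{b\ell}X_0X_1.$$
Each coefficient is at most $3/\rho$, and $\sum_{i<j}X_i^2X_j^2\le\|\xi x\|^4/3$. The tangent part thus has squared norm at most $3\|\xi x\|^4/\rho^2$. This proves (A.3).

**Step 2: Nearby points have small logarithms.** Let $B=\{\eta:\|\eta x\|\le\rho\}$, taken within the translations if $m=\infty$. This set is compact, and $|\theta(\eta)|\le1/m$ on it by (A.5). The spectral theorem, the inequality $2-2\cos s\ge s^2-s^4/12$ and (A.3) give
$$\|e^\eta x-x\|^2\ge\|\eta x\|^2-\tfrac1{12}\|\eta^2x\|^2\ge\tfrac23\|\eta x\|^2\qquad(\eta\in B).\tag{A.6}$$

Let $|\theta(\xi)|\le\pi/m$ and $y=e^\xi x$, with $\|y-x\|<2\rho/5$. On the boundary of $B$, (A.6) gives $\|e^\eta x-y\|>2\rho/5$. So this distance has an interior minimizer $\eta$. There $y-e^\eta x$ is normal to the orbit and shorter than $2\rho$, so it vanishes by (2.1).

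Thus $e^{-\eta}e^\xi\in K_x$. Its rotation angle is zero: for finite $m$, it is a multiple of $2\pi/m$ of size at most $(\pi+1)/m$. Hence $e^\xi=e^\eta$ and $\xi=\eta\in B$. By (A.3) and (A.6),
$$\|y-x-\xi x\|\le\tfrac12\|\xi^2x\|\le\frac{3}{2\rho}\|y-x\|^2.$$
So (3.1) holds with $\tau=\rho/5$. ∎

### A.3 Proof of Theorem 3.2(2)

Theorem 3.1 applies with $\rho=\tau$. Write $\mu=\sum_iw_iy_i$ with $y_i=\pi_i\mu$. The mean is $C^2$, and it is nonzero because $\|y_i\|\ge\tau>2R$.

If $ky_i=y_i$, then $k\mu$ and $\mu$ are means with the same projection onto $S_i$, so they coincide. Hence $m(\mu)\ge m(y_i)$.

Put $\kappa=1-2R/\tau$. By (A.2) and equivariance, $\|gy_i-y_i\|\le\|g\mu-\mu\|/\kappa$ for every $g$. Suppose that $|\theta(\xi)|\le\pi/m(\mu)$ and $\|e^\xi\mu-\mu\|<2\kappa^2\tau$. Then (3.1) applies to every $y_i$ with this same $\xi$. Averaging gives
$$\|e^\xi\mu-\mu-\xi\mu\|\le\frac{\|e^\xi\mu-\mu\|^2}{2\kappa^2\tau}.$$
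Thus $\tau(\mu)\ge\kappa^2\tau\ge\tau-4R$. ∎

### A.4 Proof of Theorem 4.1

For normalized weights $w_i(s)\propto e^{a_i+sh_i}$ and $\bar h=\sum_iw_ih_i$, we have
$$\|\dot w\|_1=\sum_iw_i|h_i-\bar h|\le\Big(\sum_iw_ih_i^2\Big)^{1/2}\le\|h\|_\infty.$$
Since $|(d_{ij}^t)^2-(d_{ik}^t)^2|\le2R_td_{jk}^t$, columns $j$ and $k$ of $W^t$ differ by at most $2\beta R_td_{jk}^t$ in $\ell^1$. Theorem 3.1 now gives part 1.

For part 2, let $\tau_t=\min_i\tau(v_i^t)$. Then $\tau_0\ge\rho_0/5\ge25R_0$. If $\tau_t\ge25R_t$ and $R_t\le R_0$, then
$$R_{t+1}\le16\beta R_t^3\le R_t/2,\qquad\tau_{t+1}\ge\tau_t-4R_t\ge25R_{t+1}.$$
By induction, these bounds hold for all $t$, and $\rho_t\ge\tau_t\ge\rho_0/5-8R_0\ge\rho_0/8$. By (2.4), each orbit moves at most $2\sum_tR_t\le4R_0$ in total. ∎

## B GLOBAL CONVERGENCE

For any sequence of $n$-tuples $(x_i^t)$ with diameters $R_t$, define
$$\varphi_t(z)=\frac1n\sum_id(z,x_i^t)^2,\qquad V_t=\inf_z\varphi_t(z),\qquad M_t=\max_i\|x_i^t\|.$$
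Call step $t$ a *$\lambda$-step* if $\varphi_t(x_j^{t+1})\le\lambda V_t$ for all $j$. A *$\lambda$-run* is a finite or infinite sequence of such steps.

The unnormalized attention weights lie in $[1/\lambda_t,1]$, where $\lambda_t=e^{\beta R_t^2}$. Hence step $t$ of Invariant Attention is a $\lambda_t$-step.

**Lemma B.1.** *A $\lambda$-step satisfies*
$$V_{t+1}\le\lambda V_t,\qquad R_{t+1}\le2\sqrt{\lambda V_t},\qquad d(x_j^{t+1},x_i^t)\le\sqrt{\lambda V_t}+R_t.\tag{B.1}$$
*If $y_i\in Gx_i^t$ are nearest points to $x_j^{t+1}$, their average $\bar y$ satisfies*
$$\|x_j^{t+1}-\bar y\|^2\le(\lambda-1)V_t,\qquad\|\bar y\|^2\le M_t^2-V_t.\tag{B.2}$$

*Proof.* Exchanging the two times gives
$$V_{t+1}\le\frac1n\sum_i\varphi_{t+1}(x_i^t)=\frac1n\sum_j\varphi_t(x_j^{t+1})\le\lambda V_t.$$
The other bounds in (B.1) follow by averaging the triangle inequality over the time-$t$ points. For (B.2), apply the identity
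$$\frac1n\sum_i\|y_i-z\|^2=\|\bar y-z\|^2+\frac1n\sum_i\|y_i-\bar y\|^2$$
with $z=x_j^{t+1}$ and with $z=0$. The last term is at least $V_t$. ∎

**Proof of Theorem 4.2(a).** Since $W_{ij}^t\ge1/(n\lambda_t)$, the weighted variance identity gives
$$M_{t+1}^2\le M_t^2-V_t/\lambda_t.$$
Thus $R_t\le2M$ and $\lambda_t\le\Lambda:=e^{4\beta M^2}$. Summing gives $\sum_tV_t\le\Lambda M^2$, and then (B.1) gives $\sum_{t\ge1}R_t^2\le4\Lambda^2M^2$.

Consequently $\Pi=\prod_t\lambda_t$ is finite, and $V_t\le\Pi V_s$ for $s\le t$. Hence $tV_t\le2\Pi\sum_{s\ge t/2}V_s\to0$. By (B.1), $R_t=o(t^{-1/2})$.

For $s\ge t$, the vector $v_j^s$ is a convex combination $\sum_\alpha c_\alpha z_\alpha$ of points on the time-$t$ orbits. Therefore
$$\min_id(v_j^s,v_i^t)^2\le\sum_\alpha c_\alpha\|z_\alpha-v_j^s\|^2\le M_t^2-\|v_j^s\|^2.$$
The right side tends to zero uniformly in $s\ge t$, because $M_t$ converges and $\|v_j^s\|\ge M_s-R_s$. So the orbits form a Cauchy sequence. Along a subsequence with summable gaps, we can choose representatives with summable increments. Their limit in $H$ is the required $p$. ∎

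## C CONTRACTION AT SYMMETRIC POINTS

We first reduce the group to a stabilizer. A superscript $K$ denotes a quantity computed with the subgroup $K$ in place of $G$.

**Lemma C.1 (Slices).** *Let $p$ be of class $C^1$, and nonzero in the image setting. Put $K=K_p$. If $z,z'\in p+T_p^\perp$ tend to $p$ in $C^1$, then*
$$d(z,z')\le d^K(z,z')\le(1+o(1))\,d(z,z').$$

*Proof.* Let $g$ minimize $\|gz'-z\|$. Then $gp\to p$. By compactness of $G$ or by (2.2), we can write $g=e^\xi k$, where $k\in K$ and $\xi\to0$ in a fixed complement of the Lie algebra of $K$. On that complement, $\|\xi p\|\ge c|\xi|$.

The point $kz'$ lies in $p+T_p^\perp$ and tends to $p$ in $C^1$. Hence
$$gz'-z=(kz'-z)+\int_0^1e^{s\xi}\xi kz'\,ds=(kz'-z)+\xi p+o(\|\xi p\|).$$
The first two terms on the right are orthogonal, so $\|gz'-z\|\ge(1-o(1))\|kz'-z\|$. ∎

The point of an orbit nearest to $p$ always lies in $p+T_p^\perp$. If such representatives of a $\lambda$-step tend to $p$ in $C^1$, the lemma gives
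$$V_t\le V_t^K\le\varphi_t^K(x_j^{t+1})\le(1+o(1))\lambda V_t.\tag{C.1}$$
In particular, they form a $(1+o(1))\lambda$-step for $K$.

**Lemma C.2 (Finite groups).** *Let a group $K$ of order $m$ act by linear isometries on a Hilbert space, and let $T=600m^2$. There is $\lambda>1$, depending only on $m$, such that every $\lambda$-run for $K$ satisfies $V_T\le V_0/3$.*

*Proof.* The case $V_0=0$ follows from (B.1), so scale to $V_0=1$. Here $o(1)$ refers to $\lambda\to1$ with $m$ fixed. For $1\le s<T$, (B.1) provides $k_{ij}^s\in K$ with
$$\|k_{ij}^sx_i^s-x_j^{s+1}\|=d(x_i^s,x_j^{s+1})\le3+o(1).$$
Define exact averages by $z_j^1=x_j^1$ and $z_j^{s+1}=\frac1n\sum_ik_{ij}^sz_i^s$. By (B.2) and induction, $\|z_j^s-x_j^s\|=o(1)$ for $s\le T$.

For $k\in K$, call the $n$ points $kk_{ij}^sz_i^s$ the *parents* of $kz_j^{s+1}$. When $\lambda$ is close to $1$, every family of parents has diameter at most $7$.

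The $m$ transforms of the convex hull of the parents of $z_1^2$ cover all points $kz_i^1$. Start with these $m$ sets. Whenever two sets are within distance $7$, replace them by the convex hull of their union. A set formed from $l$ original sets has diameter at most $7(2l-1)$. We end with convex sets $C_\alpha$ of diameter at most $14m$, at mutual distances greater than $7$.

By induction on $s$, each family of parents lies in a single $C_\alpha$, which also contains its average. Choose $c_\alpha\in C_\alpha$, put $f(z)=\|z-c_\alpha\|^2$ on $C_\alpha$, and set
$$F_s=\frac1{nm}\sum_{k\in K}\sum_jf(kz_j^s)\in[0,196m^2].$$
For fixed $i,j$, the product $kk_{ij}^s$ ranges over $K$. The variance identity and (B.1) therefore give
$$F_s-F_{s+1}=\frac1{n^2}\sum_{i,j}\|k_{ij}^sz_i^s-z_j^{s+1}\|^2\ge V_s-o(1)\ge V_T-o(1).$$
Summing over $1\le s<T$ yields $V_T\le196/599+o(1)<1/3$. ∎

**Lemma C.3 (Compact groups).** *For every closed $G\subset\mathrm O(D)$ there are $\lambda>1$ and $T$ such that every $\lambda$-run, with any $n$, satisfies $V_T\le V_0/3$.*

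*Proof.* A proper closed subgroup has smaller dimension, or the same dimension and fewer components. By induction, we may assume the claim for all proper closed subgroups.

Suppose it fails for $G$. For each $N$ there is then a $(1+N^{-2})$-run with $V_0=1$ and $V_N>1/3$. By (B.1), $V_s\ge1/3-o(1)$ for $s\le N$, as $N\to\infty$. Also, for fixed $s\ge1$, the distances $d(x_j^s,x_1^1)$ are bounded uniformly in $N$ and $j$.

Translation by a $G$-fixed vector preserves $d$. We may thus assume that $x_1^1$ is orthogonal to all fixed vectors. Pass to a subsequence on which $r_N=\|x_1^1\|$ is bounded or tends to infinity.

If $r_N$ is bounded, so is $M_1$. For each fixed $s\ge1$, (B.2) gives $M_{s+1}^2\le M_s^2-1/3+o(1)$. After sufficiently many steps, this is a contradiction.

If $r_N\to\infty$, divide the run by $r_N$ and assume that $x_1^1\to p$. This unit vector is orthogonal to the fixed vectors, so $K=K_p$ is a proper subgroup. Let $\lambda',T'$ be its constants. Choose representatives nearest to $p$ at times $1,\dots,1+2T'$. They tend to $p$, so by (C.1) they form a $\lambda'$-run for $K$ when $N$ is large. In the original scale,
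$$V_{1+2T'}\le V^K_{1+2T'}\le V_1^K/9\le1/9+o(1).$$
This is again a contradiction. ∎

**Proof of Theorem 4.2(d).** Take $\lambda,T$ from Lemma C.3, and decrease $\lambda$ so that $\lambda^T\le2$. Put $c=(\log\lambda)/16$. As long as the steps from time $t$ are $\lambda$-steps, (B.1) and $V_t\le R_t^2$ give
$$R_{t+s+1}^2\le4\lambda V_{t+s}\le16\cdot3^{-\lfloor s/T\rfloor}R_t^2.$$
If $\beta R_t^2\le c$, this bound makes the next step a $\lambda$-step as well. It therefore holds for all $s$. ∎

## D RATES FOR A FINITE STABILIZER

Assume that the inputs are $C^2$ and that $K_p$ is finite. For large $t$, let $x_j^t$ be a point of $Gv_j^t$ nearest to $p$. To use Lemma C.1, we need convergence of derivatives. For images this is not automatic, because accumulated translations can increase angular derivatives.

**Lemma D.1.** *The $x_j^t$ are bounded in $C^2$ and converge to $p$ in $C^1$.*

*Proof.* Only the image setting needs proof, and there $p\ne0$. Let $|g|$ denote the length of the translation part of $g$. Then $|gh|\le|g|+|h|$. From $\xi g=g\,\mathrm{Ad}_{g^{-1}}\xi$ we get
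$$\|gx\|_{C^2}\le C(1+|g|)^2\|x\|_{C^2}.$$
Put $\delta=\|p\|/3$. By (2.2), there is $B>0$ such that $\|gp-p\|\le3\delta$ implies $|g|\le B$.

By Theorem 4.2(a), we can choose $t_0$ such that $\|x_j^t-p\|\le\delta$ for $t\ge t_0$ and $\sum_{t\ge t_0}R_t^2\le\delta^2/4$. Write
$$x_j^{t+1}=\sum_iW_{ij}^t\,g_{ij}^tx_i^t$$
with optimal transformations $g_{ij}^t$. By (2.4), $\|g_{ij}^tp-p\|\le3\delta$, so $|g_{ij}^t|\le B$.

Fix $s>t_0$ and $j$. Run a Markov chain backward in time from $I_s=j$ and $h_s=\mathrm{id}$, with
$$\Pr(I_t=i\mid I_{t+1}=k)=W_{ik}^t,\qquad h_t=h_{t+1}\,g^t_{I_tI_{t+1}}.$$
Then $X_t=h_tx_{I_t}^t$ is a martingale as $t$ decreases, and its increments have second moments at most $R_t^2$. By Doob's inequality, with probability at least $1/2$ we have $\|X_t-X_s\|\le\delta$ for all $t_0\le t\le s$. On this event, $\|h_tp-p\|\le3\delta$, and hence $|h_t|\le B$, throughout.

The first time $|h_t|$ exceeds $B$, it is at most $2B$. Restart the argument at that time with the accumulated transformation reset to the identity. The strong Markov property gives
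$$\Pr(|h_{t_0}|>2Bk)\le2^{-k}\qquad(k\ge1).$$
Since $x_j^s=\mathbb EX_{t_0}$,
$$\|x_j^s\|_{C^2}\le C\,\mathbb E(1+|h_{t_0}|)^2\,\max_i\|x_i^{t_0}\|_{C^2}.$$
The right side is bounded independently of $s$. Finally, apply $\|\xi z\|^2\le\|z\|\|\xi^2z\|$ to differences of iterates. This shows that they are Cauchy in $C^1$. ∎

**Proof of Theorem 4.2(c).** By Lemma D.1, (C.1) and $\lambda_t\to1$, a tail of $(x_j^t)$ is a $\lambda$-run for $K=K_p$, with $\lambda$ as in Lemma C.2. Hence $V_t^K$ decreases by a factor of at least $3$ every $600m^2$ steps. Since $R_{t+1}\le2\sqrt{\lambda V_t^K}$, we obtain $\limsup R_t^{1/t}\le3^{-1/(1200m^2)}$. ∎

**Proof of Theorem 4.2(b).** Let $x=x_j^t$ with $t$ large. Since $K_p$ is trivial, Lemma D.1 gives uniform bounds $\|\xi x\|\ge c|\xi|$ and $\|\xi^2x\|\le C|\xi|^2$. For $|\xi|<c/C$, Taylor's formula gives
$$\|e^\xi x-x\|\ge c|\xi|/2,\qquad\operatorname{dist}(e^\xi x-x,T_x)\le C|\xi|^2/2.$$
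For $g$ outside this neighborhood of the identity, $\|gp-p\|$ is bounded below, by compactness or (2.2). So $\|gx-x\|\ge c'>0$ for large $t$.

Together these bounds give (2.1) with $\rho=\min\{c^2/(4C),\,c'/2\}$. Since $R_t\to0$, Theorem 4.1(1) eventually applies at every step. ∎

## E VERIFICATION OF THE EXAMPLES

For $n=2$, the weights are $a=(1+e^{-\beta R^2})^{-1}$ and $b=1-a$. If $\|x-y\|=d(x,y)$, then $ax+by$ is a mean, because the minimum in (2.3) is $ab\,d(x,y)^2$.

**Example 1.** Take the means $ax+by$ and $bx+ay$. They lie on a shortest segment between the two orbits. By the triangle inequality, their orbit distance is $(a-b)R=R\tanh(\beta R^2/2)$.

The other examples share one construction. Let $U$ be a linear isometry with $U^2\in G$, and suppose that
$$\langle gUx,x\rangle\le\langle Ux,x\rangle\quad\text{for all }g\in G.\tag{E.1}$$
Then both $(x,Ux)$ and $(Ux,U^2x)$ realize the distance between $S_x$ and $S_{Ux}$. Hence $(x,Ux)\mapsto(x^+,Ux^+)$, with $x^+=(a+bU)x$, is a valid step.

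In Examples 2 and 3, we take $x=\sum_kc_kU^k\phi$, where $c_k\ge0$ and the $U^k\phi$ are unit-norm bumps with disjoint supports. Put $A(j)=\sum_kc_kc_{k+j}$. Then $\langle Ux,x\rangle=A(1)$, and (E.1) gives $R^2=2(A(0)-A(1))$.

**Example 2.** Let $U$ be minus the operator of rotation by $\pi/m$. Let $\phi\ge0$ be a sufficiently narrow smooth radial bump centered at $(1,0)$. For $k\in\mathbb Z_{2m}$ and small $\zeta\in\mathbb C\setminus\{0\}$, take $c_k=1+\operatorname{Re}(\zeta e^{-i\pi k/m})$. Then
$$A(j)=2m+m|\zeta|^2\cos(\pi j/m).$$

At $\zeta=0$ we get an image $p=Up$ whose stabilizer is $\langle U^2\rangle$, of order $m$. For all sufficiently small $\zeta$, (2.2) shows that any $g$ maximizing the left side of (E.1) is close to some $U^{2l}$. The transformed $k$th bump then meets only bump $k+2l$. So $\langle gUx,x\rangle\le A(2l+1)\le A(1)$, which is (E.1).

One step replaces $\zeta$ by $(a+be^{i\pi/m})\zeta$, and $R$ is proportional to $|\zeta|$. Thus $\zeta\to0$, the weights tend to $1/2$, and $R_{t+1}/R_t\to\cos(\pi/2m)$.

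**Example 3.** Let $U$ be minus the operator of translation by $(1,0)$. Let $\phi\ge0$ be smooth, have trivial stabilizer, and be supported within $1/10$ of the origin. By compactness, there is $\eta\in(0,1)$ such that $\langle g\phi,\phi\rangle\le1-\eta$ whenever the rotation angle of $g$ has nonpositive cosine.

Start with $x_0=((1+U)/2)^N\phi$ and apply the construction. The coefficients of $x_t$ are the law of a sum of $N+t$ independent Bernoulli variables. Since $R\le2$, their parameters $b_s$ lie in $[(1+e^{4\beta})^{-1},1/2]$. The sequence $A$ is symmetric and log-concave, so $A(j)\le A(1)$ for $j\ne0$. Parseval's identity, applied to
$$|\hat c(\theta)|^2=\prod_s\big(1-4a_sb_s\sin^2(\theta/2)\big),$$
gives
$$A(0)\asymp(N+t)^{-1/2},\qquad A(0)-A(1)\asymp(N+t)^{-3/2},$$
with constants depending only on $\beta$. Choose $N$ so large that $A(1)\ge(1-\eta)A(0)$ at all times.

Since $S_{Ux}=S_{-x}$, condition (E.1) says that $-\langle gx,x\rangle\le A(1)$ for all $g$. Consider the pairs $(k,l)$ for which bump $k$, moved by $g$, meets bump $l$. For any two such pairs, the integers $|k-k'|$ and $|l-l'|$ differ by at most $2/5$, so they are equal. The pairs therefore lie on the graph of a shift or a reflection of $\mathbb Z$.

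- For a shift by $j$, the quantity $-\langle gx,x\rangle$ is nonpositive if $j$ is even, and at most $A(j)\le A(1)$ if $j$ is odd.
- Otherwise there are two pairs in reversed order. The rotation angle of $g$ then has negative cosine, and Cauchy–Schwarz gives $-\langle gx,x\rangle\le(1-\eta)A(0)\le A(1)$.

Thus every step is valid, $\|x_t\|\to0$, and $R_t\asymp t^{-3/4}$.

**Example 4.** Let $G=\prod_{m\ge2}\mathbb Z_m$ act on complex $\ell^2$, viewed as a real space, by $m$th roots of unity in coordinate $m$. Let $U$ multiply that coordinate by $e^{i\pi/m}$. Then (E.1) holds for every $x$.

Start with $|x_m|^2=m^{-1-4\varepsilon}$. Since $|a+be^{i\pi/m}|\ge\cos(\pi/2m)$,
$$R_t^2\ge\sum_{m\ge2\sqrt t}4m^{-1-4\varepsilon}\sin^2\frac{\pi}{2m}\,\cos^{2t}\frac{\pi}{2m}\ge c_\varepsilon^2\,t^{-1-2\varepsilon}\qquad(t\ge1).\qquad∎$$
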